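\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}[1]{\mathsf{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hF}{\widehat{\mathcal{F}}}

\title{Better Lower Bounds for Secret Sharing\\ on Seven Ports of Eight-Point Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns perfect secret sharing for the ports $\cA$, $\cA^*$, $\cF$, $\cF^*$, $\hF$, $\cQ$, $\cQ^*$ of the matroids $AG(3,2)'$, $F_8$ and $Q_8$. G\"urp\i nar bounded their information ratios from below by solving large linear programs. We improve all seven of these bounds, to $99/86$, $7/6$, $31/27$, $52/45$, $115/99$, $47/41$ and $52/45$ respectively. The proofs apply the copy lemma twice, the second time over a set containing the first copy, and estimate the error terms share by share. They can be checked without a computer.
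\end{abstract}

\section{Introduction}

Our aim is to strengthen the known lower bounds on the size of shares for seven small access structures, by arguments short enough to be written out in full.

Secret sharing goes back to Shamir \cite{Sh} and Blakley \cite{Bl}. A dealer hands out shares from which the authorized coalitions can compute a secret, while the other coalitions learn nothing about it. The \emph{information ratio} compares the largest share with the secret. A scheme with ratio $1$ exists only if the access structure is a matroid port \cite{BD}. For matroid ports the classical information inequalities give no bound above $1$, so these structures are the usual test for non-Shannon methods.

The first bounds separated from $1$ were proved for the V\'amos matroid by Beimel, Livne and Padr\'o \cite{BLP}, and then improved in \cite{MB,PVY,FKMP,GR}. Farr\`as, Kaced, Mart\'in and Padr\'o \cite{FKMP} began the study of the seven ports considered here, using the Ahlswede--K\"orner lemma. G\"urp\i nar \cite{G22,G} obtained better values from linear programs that combine the copy lemma with symmetry. Bamiloshin and Farr\`as \cite{BF} later matched some of these values by iterating the Ahlswede--K\"orner lemma. To our knowledge the values of \cite{G} have remained the best ones. Theorem~\ref{thm:main} improves each of them; see Table~\ref{tab:results}.

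\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|l|l|}
\hline
Access structure & Bound in \cite{FKMP} & Bound in \cite{G} & Bound proved here\\
\hline
$\cA$   & $9/8=1.125$         & $57/50=1.14$         & $99/86=1.1511\ldots$\\
$\cA^*$ & $33/29=1.1379\ldots$ & $52/45=1.1555\ldots$ & $7/6=1.1666\ldots$\\
$\cF$   & $9/8=1.125$         & $17/15=1.1333\ldots$ & $31/27=1.1481\ldots$\\
$\cF^*$ & $42/37=1.1351\ldots$ & $8/7=1.1428\ldots$   & $52/45=1.1555\ldots$\\
$\hF$   & $42/37=1.1351\ldots$ & $23/20=1.15$         & $115/99=1.1616\ldots$\\
$\cQ$   & $9/8=1.125$         & $17/15=1.1333\ldots$ & $47/41=1.1463\ldots$\\
$\cQ^*$ & $33/29=1.1379\ldots$ & $8/7=1.1428\ldots$   & $52/45=1.1555\ldots$\\
\hline
\end{tabular}
\caption{Lower bounds on the information ratio.}\label{tab:results}
\end{table}

Several ingredients come from earlier work. The use of symmetry, and the choice to copy a whole four-point plane for $\cA$ and $\cF$, are taken from \cite{G}. Our estimates with one auxiliary variable are variants of the inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin \cite{MMRV}. In some of them Ingleton's inequality is replaced by a five-variable rank inequality of the kind found in \cite{DFZrank}. The nested copy steps are those found by the computer search of Dougherty, Freiling and Zeger \cite[Section~VIII, nos.~5--8]{DFZ}. We isolate the effect of the second step in Lemma~\ref{lem:pair}. In that form it can be combined with estimates that involve single shares, and with the circuits that our matroids have in addition to those of the V\'amos matroid. This combination gives the new bounds.

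Section~\ref{sec:prelim} contains the preliminaries and Section~\ref{sec:sym} the reduction to symmetric schemes. The general inequalities are proved in Section~\ref{sec:ineq} and applied to the seven structures in Section~\ref{sec:ss}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy and the Copy Lemma}

All random variables have finite range, and juxtaposition denotes a tuple. We write $I(X:Y:Z)=I(X:Y)-I(X:Y|Z)$; this quantity is symmetric in $X,Y,Z$.

\begin{lemma}[Copy Lemma \cite{ZY,DFZ}]
Let $X$ and $Z$ be sub-tuples of a random tuple $W$. The distribution can be extended by a variable $Z'$ such that $(X,Z')$ is distributed as $(X,Z)$ and $I(Z':W|X)=0$.
\end{lemma}

We call $Z'$ a \emph{copy of $Z$ over $X$}. The tuple $W$ always consists of all variables introduced so far.

\subsection{Preliminaries of Secret Sharing}

An \emph{access structure} is an upward closed family of coalitions of participants. Its members are \emph{authorized} and all other coalitions are \emph{forbidden}.

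\begin{definition}
A (perfect) \emph{secret sharing scheme} is a random tuple $S=(S_0,S_1,\ldots,S_n)$ with $H(S_0)>0$ such that the secret $S_0$ is a function of the shares of each authorized coalition and is independent of the shares of each forbidden one. Its \emph{information ratio} is $\max_{i\ge1}H(S_i)/H(S_0)$. The information ratio $\sigma(\Gamma)$ of an access structure $\Gamma$ is the infimum of this quantity over all schemes for $\Gamma$.
\end{definition}

Here $n=7$, and single participants are forbidden. Sans-serif digits stand for the variables of the scheme; for example, $\p{047}=(S_0,S_4,S_7)$.

\section{Symmetries}\label{sec:sym}

Call a scheme \emph{normalized} if its entropies are invariant under all automorphisms of the access structure and the unit of entropy is such that
\[
H(S_i)\le s+1\quad\text{for all }i,\qquad\text{where } s=H(S_0).
\]

\begin{lemma}\label{lem:norm}
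If $s\le c$ for every normalized scheme for $\Gamma$, then $\sigma(\Gamma)\ge1+1/c$.
\end{lemma}

\begin{proof}
Consider a scheme with information ratio at most $\rho$, where $\rho>1$. Take independent instances $S^g$ of it, one for each automorphism $g$. Let the new secret be $(S^g_0)_g$ and the new $i$-th share be $(S^g_{g(i)})_g$. This is a scheme for $\Gamma$ with invariant entropies and ratio at most $\rho$. It is normalized once the base of the logarithm is chosen so that $(\rho-1)s=1$. Hence $\rho\ge1+1/c$.
\end{proof}

From now on all schemes are normalized, and our task is to bound $s$ from above. The next lemma will be used without reference.

\begin{lemma}
Let $X$ and $Y$ be tuples of shares and let $S_i$ be a share.
\begin{enumerate}
\item $I(S_0S_i:X)$ equals $s+I(S_i:X)$ if $XS_i$ is authorized, and $I(S_i:X)$ otherwise.
\item If $X$ is forbidden and $XY$ is authorized, then $H(Y|X)\ge I(S_0:Y|X)=s$.
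\item If $X$ is forbidden and $XS_i$ is authorized, then $I(S_i:X)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two items follow from the definition of a scheme and the chain rule. The third follows from the second and $H(S_i)\le s+1$.
\end{proof}

\section{Inequalities With Auxiliary Variables}\label{sec:ineq}

Let $T$ be jointly distributed with the scheme $S$. For a sub-tuple $X$ of $S$ put
\[
y_T(X)=I(T:S|X)=I(T:S)-I(T:X).
\]
We omit the index when $T$ is clear. The function $y$ is non-negative and does not increase when $X$ grows. Expanding into entropies gives
\begin{equation}\label{eq:star}
y(Z)+y(XYZ)+I(X:Y|ZT)=y(XZ)+y(YZ)+I(X:Y|Z).
\end{equation}
We refer to this as ``\eqref{eq:star} for $(X,Y|Z)$''. When applying it we drop the terms on the left that are not needed and use the monotonicity of $y$.

For any four random variables define
\[
\Psi_{X,Y,Z}(T)=I(X:Y:Z)+2I(T:XYZ)-I(T:X)-I(T:Y)-I(T:Z).
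\]
This is symmetric in $X,Y,Z$ and depends only on the distribution of $(T,X,Y,Z)$. So if $X,Y,Z$ are sub-tuples of $S$, we may assume that $I(T:S|XYZ)=0$ when bounding $\Psi$, and then
\begin{equation}\label{eq:psi}
\Psi_{X,Y,Z}(T)=I(X:Y:Z)+y(X)+y(Y)+y(Z)-y(\varnothing).
\end{equation}
For the same reason, a bound proved for $(X,Y,Z)$ holds for every triple with the same distribution.

\begin{lemma}\label{lem:pair}
Suppose that $I(Z_1:Z_2|XY)=0$, and let $T$ be a copy of $Y$ over $XZ_1Z_2$. Then
\begin{align*}
\Psi_{X,Y,Z_1}(T)+\Psi_{X,Y,Z_2}(T)\le{}&2I(X:Y|Z_1Z_2)-2I(Z_1:Z_2|Y)\\
&+\sum_{i=1}^2\bigl(2I(X:Z_i|Y)+I(Y:Z_i|X)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
As $(X,T,Z_i)$ is distributed as $(X,Y,Z_i)$, we have $I(X:Y:Z_i)=I(T:X)+I(T:Z_i)-I(T:XZ_i)$. Therefore
\begin{align}
\Psi_{X,Y,Z_i}(T)&=2I(T:XYZ_i)-I(T:Y)-I(T:XZ_i)\notag\\
&=I(T:X|Y)+I(T:Z_i|XY)+I(T:Y|XZ_i).\label{eq:three}
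\end{align}
The first term satisfies
\begin{align*}
I(T:X|Y)&\le I(Z_1Z_2:X|Y)+I(T:XY|Z_1Z_2)\\
&=I(X:Z_1|Y)+I(X:Z_2|Y)-I(Z_1:Z_2|Y)+I(X:Y|Z_1Z_2).
\end{align*}
Here we used the hypothesis, and $I(T:XY|Z_1Z_2)=I(T:X|Z_1Z_2)=I(Y:X|Z_1Z_2)$.

Let $\{i,j\}=\{1,2\}$. The hypothesis gives $I(T:Z_j|XY)\le I(TZ_i:Z_j|XY)=I(T:Z_j|XYZ_i)$. Hence
\[
I(T:Z_j|XY)+I(T:Y|XZ_i)\le I(T:YZ_j|XZ_i)=I(T:Z_j|XZ_i)=I(Y:Z_j|XZ_i),
\]
and the last quantity is at most $I(YZ_i:Z_j|X)=I(Y:Z_j|X)$. It remains to add \eqref{eq:three} for $i=1,2$.
\end{proof}

\section{Secret Sharing}\label{sec:ss}

\subsection{Access Structures From Matroids}

The \emph{lines} of the Fano plane on the seven participants are
\[
123,\quad145,\quad167,\quad246,\quad257,\quad347,\quad356.
\]
Their complements are $4567$, $2367$, $2345$, $1357$, $1346$, $1256$, $1247$. In the port of the binary affine space $AG(3,2)$, the authorized coalitions are the lines, the four-element sets that are not complements of lines, and all larger sets. Each of our seven structures differs from this port only on some of the four coalitions in Table~\ref{tab:structures}. The names are those of \cite{FKMP,G}. In $\cA$ and $\cQ^*$ we have renumbered the participants by $(46)(57)$, so that the same notation serves for several structures.

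\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|ccccccc|}
\hline
 & $\cA$ & $\cA^*$ & $\cF$ & $\cF^*$ & $\hF$ & $\cQ$ & $\cQ^*$\\
\hline
$347$  & $+$ & $+$ & $+$ & $-$ & $+$ & $+$ & $-$\\
$1256$ & $+$ & $-$ & $+$ & $-$ & $+$ & $+$ & $+$\\
$356$  & $+$ & $-$ & $+$ & $-$ & $-$ & $-$ & $-$\\
$1247$ & $-$ & $-$ & $+$ & $-$ & $-$ & $+$ & $-$\\
\hline
\end{tabular}
\caption{The access structures ($+$ authorized, $-$ forbidden).}\label{tab:structures}
\end{table}

All seven structures are invariant under $(12)(47)$, $(12)(56)$ and their product $(47)(56)$. In addition, $\cF$ is invariant under $(46)(57)$, $\cA$ under $(15)(37)$ and $(25)(34)$, and $\cA^*$ under $(14)(36)$. These claims are checked in the appendix.

\subsection{Results}

\begin{theorem}\label{thm:main}
The information ratios of the seven access structures satisfy
\begin{gather*}
\sigma(\cA)\ge\frac{99}{86},\qquad \sigma(\cA^*)\ge\frac76,\qquad
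\sigma(\cF)\ge\frac{31}{27},\qquad \sigma(\cF^*)\ge\frac{52}{45},\\
\sigma(\hF)\ge\frac{115}{99},\qquad \sigma(\cQ)\ge\frac{47}{41},\qquad
\sigma(\cQ^*)\ge\frac{52}{45}.
\end{gather*}
\end{theorem}

Each of the matroids contains four pairs $A,B,C,D$ arranged as in the V\'amos matroid, and the secret has two possible positions in such a configuration. We prove one proposition for each position and then deduce the theorem. In both, the first copy gives a bound on $s$ from which a conditional mutual information is subtracted. Lemma~\ref{lem:pair} gives another bound in which the same quantity is added.

\subsection{The First Configuration}\label{sec:first}

Assume that $347$ and $1256$ are authorized, as in $\cA$, $\cF$, $\hF$ and $\cQ$. Put
\[
A=\p{04},\qquad B=\p{37},\qquad C=\p{26},\qquad D=\p{15}.
\]
Let $\p{0'1'4'5'}$ be a copy of $\p{0145}$ over $BC$, and let $A'=\p{0'4'}$. Define
\begin{gather*}
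x=I(B:C|A),\qquad \tau=\min\{I(\p2:\p7|\p4),\,I(\p6:\p7|\p4)\},\\
\xi=I(B:C|AA'),\qquad \theta=y_{\p{4'}}(AB),\qquad \eta=y_{\p{4'}}(AD).
\end{gather*}

\begin{proposition}\label{prop:first}
If $347$ and $1256$ are authorized, then
\begin{gather}
s\le4+x+\min\{\theta,\eta\}-\xi,\label{eq:I1}\\
s\le5+\theta+\xi,\label{eq:I2}\\
\theta\le1,\qquad\eta\le1,\qquad\theta\le3-3\tau,\qquad x\le2+\tau.\label{eq:I3}
\end{gather}
In particular, $2s\le11+x$.
\end{proposition}

\begin{proof}
We have $I(A:X)=s+I(\p4:X)$ for $X=B,C,D,BC,BD$. Moreover $I(\p4:BC)\le1$ and $I(\p4:BD)\le1$. It follows that
\begin{equation}\label{eq:basic}
I(A:B|C)\le1,\qquad I(A:C|B)\le1,\qquad I(A:B:C)\ge s-1,
\end{equation}
and that $I(A:B|D)\le1-I(\p4:D)$. So for every $T$, \eqref{eq:star} for $(A,B|D)$ gives
\begin{equation}\label{eq:yD}
y(D)\le y(AD)+y(B)+1-I(\p4:D).
\end{equation}

\emph{Proof of \eqref{eq:I1}.} Let $T=A'$. Then $y(\varnothing)-y(\p2)=I(A:\p2)=I(\p4:\p2)\le I(\p4:C)$, and $I(\p4:C)=I(\p4:D)$ by the symmetry $(12)(56)$. Since $I(\p6:\p{125})\le1$, \eqref{eq:star} for $(\p6,D|\p2)$ gives $y(\p2)\le y(C)+y(D)+1$. Together with \eqref{eq:yD} this yields $y(\varnothing)\le y(B)+y(C)+y(AD)+2$. As $A'$ is a copy over $BC$, we have $y(\varnothing)-y(B)-y(C)=I(A:B:C)$. Hence
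\begin{equation}\label{eq:yAD}
s-3\le y_{A'}(AD).
\end{equation}
The variable $\p{0'}$ is a function of $\p{4'}$ and $B$, so $y_{A'}(AB)=\theta$. Also $y_{A'}(C)=I(A:B|C)\le1$. Thus \eqref{eq:star} for $(B,C|A)$ gives
\begin{equation}\label{eq:yA}
y_{A'}(A)\le x+1+\theta-\xi.
\end{equation}
Finally,
\[
y_{A'}(A)-y_{A'}(AD)=I(A':D|A)\ge I(\p{4'}:D|A)=y_{\p{4'}}(A)-\eta\ge\max\{0,\theta-\eta\}.
\]
With \eqref{eq:yAD} and \eqref{eq:yA} this proves \eqref{eq:I1}.

\emph{Proof of \eqref{eq:I2}.} Let $T$ be arbitrary. We have $I(A:\p1)=I(\p4:\p1)\le I(\p4:D)$ and $I(\p5:\p{126})\le1$. So \eqref{eq:star} for $(A,\p1|\varnothing)$ and for $(C,\p5|\p1)$ gives
\[
y(\varnothing)+y(AD)\le y(A)+y(\p1)+I(\p4:D),\qquad y(\p1)\le y(C)+y(D)+1.
\]
Adding these to \eqref{eq:yD}, we get $y(\varnothing)\le y(A)+y(B)+y(C)+2$. By \eqref{eq:psi} and \eqref{eq:basic}, $\Psi_{A,B,C}(T)\ge s-3$ for every $T$, and the same holds for the triple $(A',B,C)$. Lemma~\ref{lem:pair} with $(X,Y,Z_1,Z_2)=(C,B,A,A')$ now gives
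\[
s-3\le\xi-I(A:A'|B)+2I(A:C|B)+I(A:B|C).
\]
Since $\theta=y_{A'}(AB)=I(A:C|B)-I(A:A'|B)$, the right side is at most $\xi+\theta+2$.

\emph{Proof of \eqref{eq:I3}.} Let $T=\p{4'}$. Then $y(\varnothing)=I(\p4:BC)\le1$, which bounds $\theta$ and $\eta$. The symmetries $(47)(56)$ and $(12)(47)$ give
\begin{equation}\label{eq:tau}
I(\p4:\p{27})\ge I(\p4:\p2|\p7)=I(\p2:\p7|\p4),\qquad
I(\p4:\p{67})\ge I(\p4:\p6|\p7)=I(\p6:\p7|\p4).
\end{equation}
So $y(\p{27})$ and $y(\p{67})$ are at most $1-\tau$. Also $I(\p2:\p6|\p{47})\le I(\p2:\p{467})-I(\p2:\p7|\p4)\le1-\tau$. By \eqref{eq:star} for $(\p2,\p6|\p{47})$ we obtain $\theta\le y(\p{47})\le3-3\tau$.

The secret is a function of $\p4$ and $C$, so $I(B:C|\p4)=I(B:\p0C|\p4)=s+x$. By the chain rule,
\begin{equation}\label{eq:x}
s+x=I(\p6:\p7|\p4)+I(\p3:\p6|\p{47})+I(\p2:\p{37}|\p{46}).
\end{equation}
The second term is at most $I(\p3:\p{467})\le1$ and the third is at most $H(\p2)\le s+1$. The same argument applies with $\p2$ and $\p6$ exchanged. Hence $x\le2+\tau$.

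The last claim is the sum of \eqref{eq:I1} and \eqref{eq:I2}, with $\theta\le1$.
\end{proof}

\subsection{The Second Configuration}\label{sec:second}

Assume that $356$ and $1247$ are forbidden, as in $\cA^*$, $\cF^*$, $\hF$ and $\cQ^*$. In this subsection we put
\[
A=\p{14},\qquad B=\p{27},\qquad C=\p{05},\qquad D=\p{36},
\]
and
\begin{gather*}
\pi=I(\p5:AB)=I(\p6:AB),\qquad \iota=I(\p3:\p5)=I(\p3:\p6),\\
\gamma=I(A:B|C),\qquad \gamma_D=I(A:B|D),\qquad K=I(A:\p7|D)+I(C:\p2|\p7D).
\end{gather*}
The equalities in the first line come from the symmetry $(12)(56)$.

\begin{proposition}\label{prop:second}
If $356$ and $1247$ are forbidden, then
\begin{gather}
2s\le7\pi+\gamma+K+\min\{K,\gamma_D\},\label{eq:II1}\\
6s\le28-\gamma+3(K+\gamma_D),\label{eq:II2}\\
\pi\le1,\qquad K\le2-\iota,\qquad \gamma+\gamma_D\le s+4-I(\p3:AB|\p6)\le4.\label{eq:II3}
\end{gather}
\end{proposition}

\begin{proof}
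The symmetry $(12)(47)$ exchanges $A$ and $B$, so we may write
\[
\delta=I(\p5:A)=I(\p5:B),\quad \beta=I(A:C|B)=I(B:C|A),\quad \beta_D=I(A:D|B)=I(B:D|A).
\]
From $I(C:A)=I(C:B)=s+\delta$ and $I(C:AB)=s+\pi$ we get
\begin{equation}\label{eq:beta}
\beta=\pi-\delta\le\pi\le1,\qquad I(A:B)-\gamma=I(A:B:C)=s+\delta-\beta.
\end{equation}
Since $H(A|BD)\ge s$ and $H(A)\le2s+2$, we also have
\begin{equation}\label{eq:betaD}
\beta_D\le s+2-I(A:B)\le3-\gamma.
\end{equation}

\emph{Proof of \eqref{eq:II3}.} The first term of $K$ is at most $I(\p7:AD)\le1$. As $3567$ is authorized, the second equals $I(\p5:BD)-I(\p5:\p7D)\le1-\iota$. Next, by \eqref{eq:betaD},
\[
\gamma_D=I(A:B)+2\beta_D-I(D:AB)\le2s+4-I(A:B)-I(D:AB).
\]
Here $I(A:B)\ge\gamma+s-\pi$ and $I(D:AB)=\pi+I(\p3:AB|\p6)$, which gives the first bound on $\gamma+\gamma_D$. The secret is a function of $AB\p6$, so $I(\p3:AB|\p6)\ge I(\p3:\p0|\p{126})=s$. This gives the second.

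\emph{Estimates for an arbitrary $T$.} We apply \eqref{eq:star} for $(A,\p5|\varnothing)$, $(\p0,D|\p5)$ and $(A,B|C)$. Since $A\p5$ determines the secret and $I(\p0:D|\p5)=0$, we obtain
\begin{align}
y(\varnothing)+y(AC)&\le y(A)+y(\p5)+\delta,\label{eq:E1}\\
y(\p5)+y(CD)&\le y(C)+y(D),\label{eq:E2}\\
y(C)+I(A:B|CT)&\le y(AC)+y(B)+\gamma.\label{eq:E3}
\end{align}
Their sum is
\begin{equation}\label{eq:E4}
y(\varnothing)+y(CD)+I(A:B|CT)\le y(A)+y(B)+y(D)+\gamma+\delta.
\end{equation}
We can bound $y(D)$ either by adding \eqref{eq:star} for $(A,\p7|D)$ and $(C,\p2|\p7D)$, or by \eqref{eq:star} for $(A,B|D)$. This gives
\begin{equation}\label{eq:E5}
y(D)-y(CD)\le y(A)+y(B)+\min\{K,\ \gamma_D-I(A:B|DT)\}.
\end{equation}
By \eqref{eq:psi}, \eqref{eq:beta} and \eqref{eq:E4}, every $T$ satisfies
\begin{equation}\label{eq:psiD}
\Psi_{A,B,D}(T)\ge I(A:B)-\gamma_D-\gamma-\delta=s-\beta-\gamma_D.
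\end{equation}
If $(A,T,C)$ is distributed as $(A,B,C)$, then $y(\varnothing)=y(\p5)+\delta$. In that case \eqref{eq:E2} and \eqref{eq:E5} give $y(\varnothing)\le y(A)+y(B)+y(C)+K+\delta$, and so
\begin{equation}\label{eq:psiC}
\Psi_{A,B,C}(T)\ge s-\beta-K.
\end{equation}

\emph{Proof of \eqref{eq:II1} and \eqref{eq:II2}.} Let $C'$ be a copy of $C$ over $AB$. Put $\xi_1=I(A:B|CC')$ and $\xi_2=I(A:B|DC')$. For $T=C'$ we have $y(\varnothing)=s+\beta+\delta$ and $y(A)=y(B)=\beta$. Thus \eqref{eq:E4} and \eqref{eq:E5} give
\begin{equation}\label{eq:S1}
s\le3\beta+\gamma-\xi_1+\min\{K,\gamma_D-\xi_2\}.
\end{equation}
Now apply Lemma~\ref{lem:pair} with $(X,Y)=(A,B)$, once with $(Z_1,Z_2)=(C,C')$ and once with $(Z_1,Z_2)=(C',D)$. The variable $T$ of that lemma is a copy of $B$ over $AZ_1Z_2$, so \eqref{eq:psiC} applies to the triples containing $C$ or $C'$. Using also \eqref{eq:psiD}, we get
\begin{align}
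s&\le4\beta+K+\xi_1,\label{eq:S2}\\
2s&\le5\beta+3\beta_D+K+\gamma_D+2\xi_2.\label{eq:S3}
\end{align}
The sum of \eqref{eq:S1} and \eqref{eq:S2} implies \eqref{eq:II1}. Twice this sum, added to \eqref{eq:S3}, gives
\[
6s\le19\beta+2\gamma+3\beta_D+3(K+\gamma_D).
\]
By $\beta\le1$ and \eqref{eq:betaD}, this implies \eqref{eq:II2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:norm} it is enough to prove the bound on $s$ that heads each case. In the first three cases $A,B,C,D$ are as in Section~\ref{sec:first}.

\paragraph{For $\cQ$: $s\le41/6$.} Add \eqref{eq:I1} and \eqref{eq:I2}, and use \eqref{eq:I3}:
\[
2s\le9+x+2\theta\le11+\tau+2\theta\le12+\tfrac53\theta\le\tfrac{41}3.
\]

\paragraph{For $\cF$: $s\le27/4$.} Let $T=A'$. Then $y(\varnothing)=s+I(\p4:BC)$ and
\[
y(\varnothing)-y(\p{56})=I(\p{4'}:\p{56})+I(\p{0'}:\p{56}|\p{4'}).
\]
Since $\p{0'}$ is a function of $\p{4'26}$,
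\[
y(\p{256})=y_{\p{4'}}(\p{256})\le y_{\p{4'}}(\p{56})=I(\p4:BC)-I(\p{4'}:\p{56}).
\]
Hence \eqref{eq:star} for $(\p1,\p2|\p{56})$ gives
\begin{equation}\label{eq:F}
s\le I(\p{0'}:\p{56}|\p{4'})+I(\p1:\p2|\p{56})+y(D).
\end{equation}
We bound the three terms in turn. The coalition $467$ is forbidden, and $A'$ is independent of $\p5$ given $BC$. Therefore
\[
I(\p{0'}:\p{56}|\p{4'})\le I(\p{0'}:\p{567}|\p{4'})=I(\p{0'}:\p5|\p{4'67})\le I(BC:\p5|\p{67})\le1-I(\p5:\p{67}).
\]
The structure $\cF$ is invariant under $(45)(67)$, the product of $(46)(57)$ and $(47)(56)$. So $I(\p5:\p{67})=I(\p4:\p{67})\ge\tau$ by \eqref{eq:tau}. Next, $I(\p1:\p2|\p{56})\le1-I(\p1:\p{56})$, and the symmetries $(46)(57)$ and $(12)(47)$ give
\[
I(\p1:\p{56})=I(\p1:\p{47})=I(\p2:\p{47})\ge\tau.
\]
Finally, $y(B)=I(A:C|B)\le1$, so \eqref{eq:yD} and \eqref{eq:yA} give $y(D)\le x+4-\xi$.

Thus \eqref{eq:F} becomes $s\le6+x-2\tau-\xi$. Adding \eqref{eq:I2} and using \eqref{eq:I3}, we get $2s\le14-\tau$. Proposition~\ref{prop:first} also gives $2s\le11+x\le13+\tau$. Hence $4s\le27$.

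\paragraph{For $\cA$: $s\le86/13$.} The symmetries $(25)(34)$ and $(47)(56)$ permute the pairs $23$, $45$, $67$ transitively, so we may put
\[
e=I(\p{23}:\p{45}|\p{67})=I(\p{23}:\p{67}|\p{45})=I(\p{45}:\p{67}|\p{23}).
\]
For $T=\p{4'5'}$ we have $y(\p{23})=y(\p{67})=e$. So \eqref{eq:star} for $(\p{23},\p{67}|\p{45})$ gives $y_{\p{4'5'}}(\p{45})\le3e$. The symmetry $(15)(37)$ maps the three pairs to $27$, $14$, $36$, and the same argument gives $y_{\p{1'4'}}(\p{14})\le3e$.

For a sub-tuple $T$ of the copy, $y_T(AD)=H(T|AD)-H(T|BC)$. Moreover $A'$ is a function of $\p{1'4'5'}$. By \eqref{eq:yAD} and the submodularity of $H(\,\cdot\,|AD)$,
\begin{align}
s-3\le y_{\p{1'4'5'}}(AD)&\le y_{\p{4'5'}}(AD)+y_{\p{1'4'}}(AD)-\eta+I(\p1:\p5|\p4BC)\notag\\
&\le6e-\eta+H(\p5|\p4BC).\label{eq:A}
\end{align}
Put $\mu=H(\p5|\p{467})$. By the chain rule and \eqref{eq:tau},
\[
e+H(\p5|\p4BC)=I(\p4:BC)-I(\p4:\p{67})+\mu\le1-I(\p6:\p7|\p4)+\mu.
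\]
We now estimate the last two terms of \eqref{eq:x} more carefully:
\begin{align*}
I(\p3:\p6|\p{47})&\le I(\p3:\p{4567})-I(\p3:\p5|\p{467})\le1-I(\p3:\p5|\p{467}),\\
I(\p2:\p{37}|\p{46})&\le s+1-H(\p2|\p{3467})=s+1-H(\p5|\p{3467}).
\end{align*}
The equality uses $(25)(34)$. The two subtracted terms add up to $\mu$, so $x\le2+I(\p6:\p7|\p4)-\mu$. Consequently $e+H(\p5|\p4BC)\le3-x$, and \eqref{eq:A} gives
\[
s\le21-6x-\eta.
\]
On the other hand, \eqref{eq:I1} and \eqref{eq:I2} give $2s\le10+x+\eta$. Adding six times this inequality to the previous one, we get $13s\le81+5\eta\le86$.

\paragraph{For $\cF^*$ and $\cQ^*$: $s\le45/7$.} By \eqref{eq:II3}, inequalities \eqref{eq:II1} and \eqref{eq:II2} imply $2s\le11+\gamma$ and $6s\le46-4\gamma$. Hence $14s\le90$.

\paragraph{For $\cA^*$: $s\le6$.} The symmetry $(14)(36)$ gives $I(\p3:\p{1247})=\pi$. The secret is a function of $\p{12467}$, so
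\[
I(\p3:\p{1247}|\p6)=I(\p3:\p{12467})-\iota\ge I(\p3:\p{01247})-\iota=s+\pi-\iota.
\]
Now \eqref{eq:II3} gives $\gamma+\gamma_D+K\le6-\pi$. By \eqref{eq:II1}, $2s\le6+6\pi\le12$.

\paragraph{For $\hF$: $s\le99/16$.} Both propositions apply, and we relate $x$ to $K+\gamma_D$. First,
\[
s+x=I(\p{37}:\p{26}|\p4)=I(\p{37}:\p{26})+I(\p4:\p{2367})-I(\p4:\p{37})-I(\p4:\p{26}).
\]
Expanding into entropies,
\[
I(\p{37}:\p{26})=I(\p{27}:\p{36})+I(\p2:\p7)+\iota-I(\p3:\p7)-I(\p2:\p6).
\]
The symmetry $(47)(56)$ gives $I(\p2:\p7)\le I(\p7:\p{25})=I(\p4:\p{26})$. Furthermore $I(\p4:\p{2367})\le1$ and
\[
I(\p{27}:\p{36})=I(\p{27}:\p{1346})-\gamma_D\le s+2-\gamma_D.
\]
Together these yield $x\le3-\gamma_D+\iota\le5-(K+\gamma_D)$. So Proposition~\ref{prop:first} gives $2s\le16-(K+\gamma_D)$. The sum of \eqref{eq:II1} and \eqref{eq:II2} gives $8s\le35+4(K+\gamma_D)$. Hence $16s\le99$. \qed

\begin{remark}
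If we leave out the second copy, that is inequality \eqref{eq:I2}, and use only $\xi\ge0$, the arguments for $\cF$ and $\cA$ give $2s\le15$ and $7s\le50$. These correspond exactly to the values $17/15$ and $57/50$ computed in \cite{G}.
\end{remark}

\section{Conclusion}

We have improved the lower bound on the information ratio for each of the seven access structures in the secret sharing theorem of \cite{G}. The exact ratios remain unknown, and we do not expect our bounds to be tight. A linear program built on the copy steps used here might already do better. We have not addressed the bounds on guessing numbers in \cite{G}, and it would be interesting to know whether they also admit short proofs.

\appendix
\section{Symmetries of the Access Structures}

Each permutation below exchanges two pairs of lines and fixes the other three lines. It is therefore an automorphism of the port of $AG(3,2)$.
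\[
\begin{array}{c|c@{\qquad\qquad}c|c}
(12)(47) & 145\leftrightarrow257,\ 167\leftrightarrow246 &
(15)(37) & 123\leftrightarrow257,\ 167\leftrightarrow356\\
(12)(56) & 145\leftrightarrow246,\ 167\leftrightarrow257 &
(25)(34) & 123\leftrightarrow145,\ 246\leftrightarrow356\\
(46)(57) & 145\leftrightarrow167,\ 347\leftrightarrow356 &
(14)(36) & 123\leftrightarrow246,\ 167\leftrightarrow347
\end{array}
\]
Such a permutation preserves one of our structures if it preserves the set of coalitions on which that structure differs from the port of $AG(3,2)$.

The permutations $(12)(47)$ and $(12)(56)$ fix all four coalitions of Table~\ref{tab:structures}. The structure $\cF$ differs on $1247$ and $1256$, which $(46)(57)$ exchanges. The structure $\cA$ differs only on $1256$, which is fixed by $(15)(37)$ and $(25)(34)$. The structure $\cA^*$ differs only on $356$, which is fixed by $(14)(36)$.

\end{document}
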